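# RECAP: The Optimal Read–Write Trade-off for Softmax Attention and Gaussian Kernel Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive random features make softmax attention linear in the sequence length, but their cost per token is exponential in the bound $\beta$ on the logits. We ask how small the exponent can be. We propose RECAP, a sparse, data-adapted memory which spends $e^{(u+o(1))\beta}$ time per key and $e^{(q+o(1))\beta}$ time per query whenever
$$\sqrt q+\alpha\sqrt u\ \ge\ \sqrt{\alpha(1-\alpha^2)}\qquad\text{for all }\alpha\in[0,1].$$
We prove that this condition is necessary for every *routing memory*. This class allows arbitrary dependence on the keys, and contains positive random features, hash tables, clustering trees and RECAP. The optimal balanced exponent is $3-2\sqrt2$. The same bounds hold for Gaussian kernel sums of density at least $\mu=e^{-\beta}$, in any dimension and at any diameter. In space $\mu^{-1-o(1)}$, we reduce the query exponent of Gaussian kernel density estimation from $0.173$ to $1/13$, against a lower bound of $2/27$ for routing memories.

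## 1 Introduction

Kernel regression, density estimation and attention all evaluate a kernel between one query and many stored points, and add up the results. Random features (Rahimi & Recht, 2007) split this work in two. Each stored point is written into a summary, and each query reads only the summary.

In Transformers this idea gives linear attention (Katharopoulos et al., 2020). Choromanski et al. (2021) made the approximation of softmax stable with positive features (FAVOR+). Likhosherstov et al. (2022; 2023) lowered its variance by fitting scalar parameters (FAVOR++) and then matrix parameters (FAVOR#) to the data. These methods optimize within a chosen family of features, and their cost per token stays exponential in the size of the logits. They leave open how much can be gained by adapting to the data without such a restriction.

The same question appears in high-dimensional kernel density estimation (KDE). There, hashing has reduced the query time at density $\mu$ from $\mu^{-1}$ to $\mu^{-1/2}$ (Charikar & Siminelakis, 2017) and then to $\mu^{-0.173}$ (Charikar et al., 2020).

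**Contributions:** We determine the whole trade-off between the cost of writing a key and the cost of answering a query, for a broad class of methods.

1. We introduce *routing memories* (RMs) and prove an unconditional lower bound for them (Theorems 3.2 and 3.3). It also extends the near neighbor lower bound of Andoni et al. (2017) from data-independent lists to fully data-dependent trees.

2. We propose *recentered caps* (RECAP), which meet this bound at every point of the curve (Theorem 4.2 and Corollary 4.3). The algorithm runs on an ordinary real RAM and supports causal attention.

3. When the memory may not grow with the sequence length, up to logarithmic factors, we obtain query exponent $1/13$ in space $\mu^{-1-o(1)}$ (Theorem 4.4). This is within 4% of our lower bound.

## 2 Prerequisites

### 2.1 Softmax and Gaussian Kernel Sums

We are given keys $y_1,\dots,y_L\in\mathbb R^d$, values $v_1,\dots,v_L\in\mathbb R^d$ with $\|v_i\|\le1$, and a parameter $\beta\ge1$. A query $x$ gives each key a score $\kappa_i(x)$. Put
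$$Z(x)=\sum_i\kappa_i(x),\qquad F(x)=Z(x)^{-1}\sum_i\kappa_i(x)v_i .$$
We consider two problems.

* **Attention.** Here $\kappa_i(x)=\exp(x^\top y_i)$, and $\|x\|^2,\|y_i\|^2\le\beta$. By rescaling, it is enough that the largest query norm times the largest key norm is at most $\beta$.
* **Gaussian sums.** Here $\kappa_i(x)=w_i\exp(-\|x-y_i\|^2/2)$, with $w_i\ge0$ and $\sum_iw_i=1$. Norms are unrestricted, and we are promised $Z(x)\ge e^{-\beta}$. Computing $Z$ is KDE, and computing $F$ is kernel regression.

An answer has *error $\varepsilon$* if $|\widehat Z-Z|\le\varepsilon Z$ and $\|\widehat F-F\|\le\varepsilon$. Probabilities refer to each fixed input and query. Algorithms run on a real RAM with rounding and Gaussian sampling. Exponents carry an arbitrarily small constant slack $\delta$. The notation $\widetilde O$ hides a polynomial in $\beta+\log(L/\varepsilon)$, which may depend on $\delta$ and on the exponents.

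### 2.2 Positive Random Features as a Memory

Suppose $\exp(x^\top y)=\mathbb E[f^{(1)}(\omega,x)f^{(2)}(\omega,y)]$ with positive $f^{(1)},f^{(2)}$. Linear attention draws $\omega_1,\dots,\omega_M$ and stores, for each $j$, the average of the values with weights $f^{(2)}(\omega_j,y_i)$, along with the total weight. A query returns a convex combination of these $M$ averages. Each key is written $M$ times, and each query makes $M$ reads.

For orthogonal $x,y$ of squared norm $\beta$, one FAVOR+ feature has relative variance $e^{2\beta}-1$. On centered isotropic inputs, the optimized log-variance objective of Likhosherstov et al. (2023) also tends to $2\beta$ as $d\to\infty$.

### 2.3 Existing Upper and Lower Bounds

The closest algorithm is that of Charikar et al. (2020). With $\mu=e^{-\beta}$, it has query time about $\mu^{-0.173}$ and space about $\min\{L\mu^{-0.173},\mu^{-1}\}$. It subsamples the keys and retrieves the relevant samples by data-dependent hashing, and we reuse this reduction. Its exponent comes from a linear program. A later preprint (Anonymous, 2025; figures quoted from memory) uses asymmetric hashing to get query exponent about $0.05$ in space $\mu^{-4.15}$, and $0.1865$ in space $\mu^{-1}$.

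Spherical cap filters are due to Becker et al. (2016), and their asymmetric form appears in Christiani (2017) and Andoni et al. (2017). Recursive recentering comes from Andoni & Razenshteyn (2015). Zandieh et al. (2023) applied KDE to attention.

Hypercontractivity is a standard tool for near neighbor lower bounds (Panigrahy et al., 2010). Andoni et al. (2017) obtain a tight trade-off when the lists read by a query are chosen independently of the data. Andoni & Razenshteyn (2016) treat data-dependent hash functions of restricted description length.

Other work concerns different regimes: conditional hardness of attention (Alman & Song, 2023; Haverbeck et al., 2026), streaming space (Chen et al., 2026), fixed dimension (Huang & Chen, 2026), and additive-error KDE (Wagner, 2026).

## 3 Routing Memories (RMs)

We first describe a class of methods, and then prove a trade-off that all of them obey. All proofs are in the Appendix.

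### 3.1 The Model

**Definition 3.1.** A *routing memory* of depth $h$ and address length $b\ge1$ uses a random seed, independent of the input, as follows.

* *Writing.* From the seed, keys and values, it computes in an arbitrary way a finite rooted tree with at most $h$ nodes on each path. The children of a node have distinct addresses in $\{0,1\}^b$. Each node holds a *label*, which is a bit string of any length, and a vector of norm at most $1$.
* *Reading.* A query $x$ comes with a free *hint* $\overline Z$, which may be any number in $[Z(x),16Z(x)]$. The query probes the root. At each node that it finds, it chooses which child addresses to probe. This choice is an arbitrary function of $x$, the hint, the seed, and the addresses and labels on the path to that node.
* *Output.* It returns a convex combination $\widehat F$ of the vectors found. The coefficients may depend on the entire input.

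The *size* is the number of nodes plus the number of label bits. The *read cost* is the number of probes, including probes of empty addresses, plus the number of label bits in the nodes found. Unless stated otherwise, both are averaged over the seed and maximized over inputs, queries and valid hints.

Positive random features form an RM whose root has $M$ children. This remains true when their parameters are fitted to the keys or to the distribution of the queries. Hash tables, trees of filters and clustering trees are also RMs. For example, a label may list many centroids, and the query may descend to the nearest ones.

The hint only strengthens the lower bound. The real restrictions are that routing in one branch ignores the labels in other branches, and that the output uses no cancellation. So graph search, signed polynomial expansions and fast matrix multiplication are not covered.

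### 3.2 The Trade-off Obeyed by RMs

An *$\alpha$-correlated copy* of $z\in\{\pm1\}^d$ flips each coordinate independently with probability $(1-\alpha)/2$.

**Theorem 3.2.** *Let $\alpha\in(0,1)$, and let $z_1,\dots,z_L$ be independent and uniform in $\{\pm1\}^d$. Consider an RM without hints built on these points, in which each node names at most 8 indices. Let $S$ be its expected size, and $T$ its expected read cost on an independent uniform query. Suppose that, for uniform $i$, an $\alpha$-correlated copy of $z_i$ finds a node naming $i$ with probability at least $1/2$. Then for every $\lambda>0$,*
$$T\,(S/L)^{\lambda}\ \ge\ (84h^2b)^{-1-\lambda}\,L^{\lambda(1-\alpha^2)/(\alpha^2+\lambda)}.\tag{1}$$

For $T=L^{\rho_q}$, $S=L^{1+\rho_u}$ and $h,b=L^{o(1)}$, optimizing $\lambda$ gives $\sqrt{\rho_q}+\alpha\sqrt{\rho_u}\ge\sqrt{1-\alpha^2}$ in the limit. This is the curve of Andoni et al. (2017). The idea of the proof is that a label of $k$ bits can noticeably depend on only about $k$ points. Until a query meets such a label, the tree behaves as if it were independent of the target.

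**Theorem 3.3.** *Fix $\alpha\in(0,1)$ and $u,q\ge0$. Let $\beta\to\infty$, $d=\lceil\beta^4\rceil$ and $L=\lfloor e^{\alpha\beta}/10\rfloor$. Suppose an RM with $h,b\le e^{o(\beta)}$ achieves $\|\widehat F-F\|\le1/4$ with probability $2/3$, either for attention with parameter $\beta$ or for Gaussian sums with parameter $\beta+1$. If its size is at most $Le^{(u+o(1))\beta}$ and its read cost is at most $e^{(q+o(1))\beta}$, then*
$$\sqrt q+\alpha\sqrt u\ge\sqrt{\alpha(1-\alpha^2)}.\tag{2}$$

Let $\mathcal R$ be the set of pairs $(u,q)$ satisfying (2) for all $\alpha\in[0,1]$. Maximizing the concave function $\sqrt{\alpha-\alpha^3}-\alpha\sqrt u$ shows that its lower boundary is
$$u=\frac{(1-3\alpha^2)^2}{4\alpha(1-\alpha^2)},\qquad q=\frac{\alpha(1+\alpha^2)^2}{4(1-\alpha^2)},\qquad 0<\alpha\le\frac1{\sqrt3}.\tag{3}$$
At $\alpha=\sqrt2-1$ we get $u=q=3-2\sqrt2$.

## 4 Towards RECAP

RECAP replaces exponential features by indicators of their level sets, which are spherical caps. These features are sparse. It composes them along a tree and refits them to the surviving keys at every node.

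For $q>0$ and $u\ge0$, define
$$H(\alpha)=\frac{(\sqrt q+\alpha\sqrt u)^2}{1-\alpha^2}\quad(0\le\alpha<1),\qquad H(\alpha)=\infty\quad(\alpha\ge1).$$
On $[0,1)$, $H$ is convex and increasing, because it is a product of nonnegative, convex, nondecreasing functions. Membership in $\mathcal R$ means that $H(\alpha)\ge\alpha$ for all $\alpha$.

### 4.1 RECAP Trees

Divide all points by $\sqrt{2\beta}$, so that the Gaussian kernel becomes $e^{-\beta D(x,y)}$ with $D(x,y)=\|x-y\|^2$. Given a scale $s\in(0,1]$, a tree should report the keys with $D(x,y)\le s-\delta$.

The construction uses constants $R\gg1\gg\theta\gg\eta$ and a constant depth $J$, all fixed in Appendix A.4. Put $m=\beta/J$. A *cell* $(Y,c,r)$ consists of a nonempty set of keys, a center, and a radius $r\le R$ which is a positive multiple of $\eta$, such that
$$r-\eta\le\|y-c\|\le r\ \ \text{for all }y\in Y,\qquad \|\operatorname{mean}(Y)-c\|\le\theta .$$
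Lemma A.1 splits any set in a ball into few cells.

**Writing.** Take a cell of depth less than $J$. For each positive multiple $\ell\le r+\sqrt s+\eta$ of $\eta$ with $\Delta:=\ell^2+r^2>s+\delta$, set
$$\alpha=1-\frac s\Delta,\qquad A=\frac{\sqrt u+\alpha\sqrt q}{\sqrt{1-\alpha^2}},\qquad B=\frac{\sqrt q+\alpha\sqrt u}{\sqrt{1-\alpha^2}}.\tag{4}$$
Map keys and queries to unit vectors in $\mathbb R^{d+1}$:
$$\hat y=\Big(\frac{y-c}{\|y-c\|},\,0\Big),\qquad \hat x=\Big(\frac{2\ell r}{\Delta}\,\frac{x-c}{\|x-c\|},\ \frac{\ell^2-r^2}{\Delta}\Big),$$
using any fixed direction if $x=c$. Draw $M=\lceil e^{(B^2+u+\delta)m}\rceil$ fresh standard Gaussian vectors $\omega$, and use the features
$$f^{(1)}(\omega,x)=\mathbf 1[\omega^\top\hat x\ge A\sqrt{2m}],\qquad f^{(2)}(\omega,y)=\mathbf 1[\omega^\top\hat y\ge B\sqrt{2m}].$$
For each $\omega$, split $\{y\in Y:f^{(2)}(\omega,y)=1\}$ into child cells by Lemma A.1. Discard a child if it has radius $r$ and more than $|Y|e^{-(1-\delta)^2B^2m}$ keys.

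**Reading.** A query leaves the cell if $\|x-c\|>r+\sqrt s$. Otherwise it takes the least positive multiple $\ell$ of $\eta$ with $\ell\ge\|x-c\|$. If the depth is $J$ or $\Delta\le s+\delta$, it scans $Y$. If not, it visits all children of each $\omega$ drawn for this $\ell$ with $f^{(1)}(\omega,x)=1$.

**Theorem 4.1.** *Fix $q>0$, $u\ge0$ and $s\in(0,1]$. Suppose some $\alpha_0\in[0,1)$ satisfies*
$$H(\alpha_0)\ge1-s,\qquad H\Big(\frac{t-s}{s+\alpha_0t}\Big)\ge t-s\quad\text{for all }t\in[s,1].\tag{5}$$
*Then, for every $\delta>0$, any $n\le e^{(1-s)\beta}$ keys can be stored in expected time and space $O(dne^{(u+\delta)\beta})$ with the following guarantee. For each $x$, each key with $D(x,y)\le s-\delta$ is reported with probability at least $1/2$, and the expected query time is*
$$O\big(de^{(q+\delta)\beta}(1+W)\big),\qquad W=\sum_ye^{-\beta(D(x,y)-s)}.$$

The difficulty is that recentering changes $\alpha$ along a path in a way controlled by the data. A large $\alpha$ shrinks the whole cell quickly. A small $\alpha$ quickly separates each individual key from the query. Both rates are convex in $\alpha$, so only the average of $\alpha$ along the path matters. Whether this average is above or below $\alpha_0$, one of the two effects suffices. This argument takes the place of the linear program of Charikar et al. (2020).

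### 4.2 Optimal Cost per Token

For $(u,q)\in\mathcal R$, condition (5) holds with $\alpha_0=1-s$. Indeed $H(\alpha)\ge\alpha$, and $s+(1-s)t\le1$. Combining the trees with importance sampling gives our main algorithm.

**Theorem 4.2.** *Let $(u,q)\in\mathcal R$, $\delta>0$ and $\varepsilon\in(0,1)$. Attention and Gaussian sums can be answered with error $\varepsilon$ and probability $0.9$ using*
$$\widetilde O\big(dL\,e^{(u+\delta)\beta}\big)\ \text{expected construction time and space},\qquad \widetilde O\big(d\varepsilon^{-2}e^{(q+\delta)\beta}\big)\ \text{query time}.$$
*For attention, the same bounds hold when keys arrive one at a time and each query attends to the current prefix. Given a hint, the static attention structure is an RM with $h=O(1)$ and $b=\widetilde O(1)$. Its size and read cost obey the displayed bounds up to a factor $O(\log 2d)$.*

Call $(u,q)$ *achievable* if for each $\delta>0$ there is a polynomial $P$ in $d,\beta,\log L$ with the following property. For all $d,\beta,L$, some RM with $h,b\le P$, size at most $PLe^{(u+\delta)\beta}$ and read cost at most $Pe^{(q+\delta)\beta}$ computes the attention output to within $1/4$ with probability $2/3$. Theorems 3.3 and 4.2 give:

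**Corollary 4.3.** *A pair $(u,q)$ is achievable if and only if it lies in $\mathcal R$.*

In particular, causal attention on $L$ tokens takes expected time $\widetilde O(dL\varepsilon^{-2}e^{(3-2\sqrt2+\delta)\beta})$. No achievable pair has both exponents below $3-2\sqrt2$.

### 4.3 Compact RECAP

The state of linear attention does not grow with $L$. RECAP has this property too, up to logarithmic factors, because it stores only subsamples. It then pays to choose a different $u$ for each scale.

**Theorem 4.4.** *For every $\delta>0$, attention and Gaussian sums can be answered with error $\varepsilon$ and probability $0.9$, in expected space $\widetilde O(d\varepsilon^{-2}e^{(1+\delta)\beta})$ and query time $\widetilde O(d\varepsilon^{-2}e^{(1/13+\delta)\beta})$. The expected construction time is the space bound plus $\widetilde O(dL)$.*

Theorem 3.3 with $\alpha=1/3$ and $u=2/3$ shows that an RM of size $e^{(1+o(1))\beta}$ has read exponent at least $2/27$.

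## 5 Comparison of Exponents

The table lists query exponents for Gaussian sums, with $\mu=e^{-\beta}$. The last two columns also apply to attention.

| Space | Charikar et al. (2020) | RECAP | Lower bound for RMs |
|---|---|---|---|
| $L\mu^{-o(1)}$ | – | $2/(3\sqrt3)\approx0.385$ | the same |
| $L\mu^{-q}$ (balanced) | $0.173$ | $3-2\sqrt2\approx0.1716$ | the same |
| $L\mu^{-1}$ | $0.173$ | $\approx0.0567$ | the same |
| $L\mu^{-u}$, $u\to\infty$ | $0.173$ | $\sim1/(16u)$ | the same |
| $\mu^{-1}$ | $0.173$ | $1/13\approx0.0769$ | $2/27\approx0.0741$ |

So the earlier exponent was nearly optimal at the balanced point, but far from optimal in space $1/\mu$. These results are asymptotic. The constants depending on $\delta$ are large, and we make no claim about practical speed.

## 6 Conclusion

We determined the exact read–write trade-off of softmax attention among routing memories, and attained it with an algorithm that also handles Gaussian sums of any diameter. Two questions remain open. The best exponent in space $1/\mu$ is only located in $[2/27,1/13]$. We also do not know whether cancellation, or communication between branches, can beat the curve (3).

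## References

Alman, J. and Song, Z. Fast attention requires bounded entries. NeurIPS, 2023.

Andoni, A., Laarhoven, T., Razenshteyn, I., and Waingarten, E. Optimal hashing-based time–space trade-offs for approximate near neighbors. SODA, 2017.

Andoni, A. and Razenshteyn, I. Optimal data-dependent hashing for approximate near neighbors. STOC, 2015.

Andoni, A. and Razenshteyn, I. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG, 2016.

Anonymous. Faster kernel density estimation via hashing-based time–space tradeoffs. Preprint, 2025.

Becker, A., Ducas, L., Gama, N., and Laarhoven, T. New directions in nearest neighbor searching with applications to lattice sieving. SODA, 2016.

Bentley, J. L. and Saxe, J. B. Decomposable searching problems I. J. Algorithms, 1980.

Charikar, M., Kapralov, M., Nouri, N., and Siminelakis, P. Kernel density estimation through density constrained near neighbor search. FOCS, 2020. arXiv:2011.06997.

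Charikar, M. and Siminelakis, P. Hashing-based-estimators for kernel density in high dimensions. FOCS, 2017.

Chen, J. Y., Feng, Y., Indyk, P., Kapralov, M., Kochetkova, E., and Prokhorov, B. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

Choromanski, K. et al. Rethinking attention with Performers. ICLR, 2021.

Datar, M., Immorlica, N., Indyk, P., and Mirrokni, V. Locality-sensitive hashing scheme based on p-stable distributions. SoCG, 2004.

Haverbeck, L. et al. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

Huang, Z. and Chen, G. Softmax attention with any temperature in fixed dimension. arXiv:2611.06055, 2026.

Katharopoulos, A., Vyas, A., Pappas, N., and Fleuret, F. Transformers are RNNs. ICML, 2020.

Likhosherstov, V. et al. Chefs' random tables: Non-trigonometric random features. NeurIPS, 2022.

Likhosherstov, V. et al. FAVOR#: Sharp attention kernel approximations via new classes of positive random features. arXiv:2302.00787, 2023.

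O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Panigrahy, R., Talwar, K., and Wieder, U. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. NeurIPS, 2007.

Wagner, T. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.

Zandieh, A., Han, I., Daliri, M., and Karbasi, A. KDEformer: Accelerating Transformers via kernel density estimation. ICML, 2023.

## A Proofs

We use three classical facts.

* *Hypercontractivity* (O'Donnell, 2014). Let $\mathcal A\subseteq\{\pm1\}^d$ have uniform measure $a$, and let $\tau(z)$ be the probability that an $\alpha$-correlated copy of $z$ lies in $\mathcal A$. If $r_1-1=\alpha^2(r_2-1)>0$, then $\mathbb E_z\tau(z)^{r_2}\le a^{r_2/r_1}$.
* *Slepian's inequality.* For standard jointly Gaussian $X,Y$, the probability $\Pr[X\ge a,Y\ge a']$ is nondecreasing in their correlation.
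* *Gaussian concentration.* A $\xi$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t\ge0$ or more with probability at most $e^{-t^2/(2\xi^2)}$.

### A.1 Proof of Theorem 3.2

Let $\nu$ range over all possible nodes, that is, sequences of fewer than $h$ addresses. Let $\Lambda_\nu$ be the label of $\nu$, or $\bot$ if $\nu$ is absent, and put $|\bot|=0$. Let $\Pi_\nu$ consist of the seed and the $\Lambda$'s of all proper ancestors of $\nu$.

The set $\mathcal A_\nu$ of queries that probe $\nu$ is determined by $\Pi_\nu$. Define $a_\nu$ and $\tau_\nu$ from $\mathcal A_\nu$ as above. Then
$$T=\mathbb E\sum_\nu a_\nu(1+|\Lambda_\nu|).$$

**Marks.** Evaluate the following ratio at the realized values:
$$\varrho_{\nu,i}=\frac{\Pr[\Lambda_\nu\mid\Pi_\nu,z_1,\dots,z_i]}{\Pr[\Lambda_\nu\mid\Pi_\nu,z_1,\dots,z_{i-1}]}.$$
Call $(\nu,i)$ *marked* if $\nu$ is present and either names $i$ or has $\varrho_{\nu,i}>e^{1/h}$. Let $N_\nu$ be the number of marks at $\nu$.

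The function $g(\varrho)=\log\varrho-1+1/\varrho$ is nonnegative, and it is at least $1/(3h^2)$ for $\varrho>e^{1/h}$. Also $\mathbb E[1/\varrho_{\nu,i}\mid\Pi_\nu]\le1$. The seed and all the points determine $\Lambda_\nu$, so $\sum_i\log\varrho_{\nu,i}$ telescopes to $-\log\Pr[\Lambda_\nu\mid\Pi_\nu]$. Hence
$$\mathbb E\big[\#\{i:\varrho_{\nu,i}>e^{1/h}\}\mid\Pi_\nu\big]\le3h^2\,\mathbb E\big[-\log\Pr[\Lambda_\nu\mid\Pi_\nu]\ \big|\ \Pi_\nu\big].$$

The last expectation is an entropy. We bound it by the cross-entropy against the distribution giving mass $1-2^{-b}$ to $\bot$ and $2^{-b-2|\Lambda|-1}$ to each string $\Lambda$. Put $c_\nu=1+|\Lambda_\nu|$ if $\nu$ is present, and $c_\nu=0$ otherwise. The entropy is then at most $2^{1-b}+2b\,\mathbb E[c_\nu\mid\Pi_\nu]$. Adding the 8 names gives
$$\mathbb E[N_\nu\mid\Pi_\nu]\le14h^2b\,\big(2^{-b}+\mathbb E[c_\nu\mid\Pi_\nu]\big).$$
If the parent of $\nu$ is absent then $N_\nu=0$, and each present node has $2^b$ possible children. Summing, first without weights and then with the $\Pi_\nu$-measurable weights $a_\nu$, yields
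$$\mathbb E\sum_\nu N_\nu\le42h^2bS,\qquad \mathbb E\sum_\nu a_\nu N_\nu\le28h^2bT.\tag{6}$$

**First marks.** Let $\mathcal M$ be the set of marked pairs $(\nu,i)$ such that $a_\nu>0$ and no proper ancestor of $\nu$ is marked for $i$. This set does not depend on the query. A successful query for $i$ probes some $\nu$ with $(\nu,i)\in\mathcal M$. Therefore
$$L/2\le\mathbb E\sum_{(\nu,i)\in\mathcal M}\tau_\nu(z_i).\tag{7}$$

By Bayes' rule, the product of $\varrho_{\nu',i}$ over the proper ancestors $\nu'$ of $\nu$ equals $2^d\Pr[z_i\mid\Pi_\nu,z_1,\dots,z_{i-1}]$. For $(\nu,i)\in\mathcal M$, this product is at most $e$. Put $r_1=1+\lambda$ and $r_2=1+\lambda/\alpha^2$. Then
$$\mathbb E\big[\mathbf 1_{(\nu,i)\in\mathcal M}\,\tau_\nu(z_i)^{r_2}\mid\Pi_\nu,z_1,\dots,z_{i-1}\big]\le e\,\mathbb E_z\tau_\nu(z)^{r_2}\le e\,a_\nu^{r_2/r_1},$$
and so
$$\mathbb E\sum_{\mathcal M}\tau_\nu(z_i)^{r_2}a_\nu^{1-r_2/r_1}\le eLT.\tag{8}$$

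Now write $\tau=(\tau^{r_2}a^{1-r_2/r_1})^{1/r_2}\cdot a^{1/r_1-1/r_2}\cdot1^{1-1/r_1}$. Apply Hölder's inequality in (7), and use (8) and (6):
$$L/2\le42h^2b\;L^{1/r_2}\,T^{1/r_1}S^{1-1/r_1}.$$
Raising this to the power $r_1$ gives (1), because $1-r_1/r_2=\lambda(1-\alpha^2)/(\alpha^2+\lambda)$. ∎

### A.2 Proof of Theorem 3.3

Take uniform $z_i\in\{\pm1\}^d$, keys $y_i=\sqrt{\beta/d}\,z_i$ and values $v_i=z_i/\sqrt d$. Scale the queries like the keys. Always supply the hint $\overline Z=12L$.

Since $d\ge\beta^4$, Hoeffding's inequality and a union bound show that each of the following fails with probability $e^{-\Omega(\beta^2)}$.

1. All distinct values satisfy $v_i^\top v_j\le1/8$.
2. For a uniform query, all logits lie in $[-0.01,0.01]$. The probability bound holds for every fixed set of keys.
3. For an $\alpha$-correlated copy of $z_i$, logit $i$ is within $0.01$ of $\alpha\beta$, and the others lie in $[-0.01,0.01]$.

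In cases 2 and 3 we have $0.99L\le Z\le12L$, so the hint is valid. In case 3, key $i$ has attention weight at least $0.9$, so $v_i^\top F\ge0.8$. A correct output then has $v_i^\top\widehat F\ge1/2$. By convexity, some node found by the query holds a vector $g$ with $v_i^\top g\ge1/2$.

When event 1 holds, let each node name all indices $i$ for which its vector satisfies this inequality. Otherwise let it name none. If a node names $k$ indices, the sum of their values has norm at least $k/2$ and at most $\sqrt{k+k^2/8}$. Hence $k\le8$.

We must also control the rare queries for which the hint is invalid. Let $T_0$ be the assumed read cost. Modify the RM so that, at a node where it would probe more than $100T_0$ children, it probes none. By Markov's inequality, this affects a valid query with probability at most $0.01$. So the success probability stays above $1/2$ for large $\beta$. Every query now costs at most $102T_0$ times the size of the tree. By event 2, the expected cost of a uniform query is at most $T_0+102T_0Se^{-\Omega(\beta^2)}\le2T_0$.

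Theorem 3.2 now gives $q+\lambda u\ge\alpha\lambda(1-\alpha^2)/(\alpha^2+\lambda)$ for every $\lambda>0$. Equivalently,
$$q+\alpha^2u+\alpha^2q/\lambda+\lambda u\ge\alpha(1-\alpha^2).$$
The infimum of the left side over $\lambda$ is $(\sqrt q+\alpha\sqrt u)^2$, which proves (2).

For Gaussian sums take $w_i=1/L$. All points have squared norm $\beta$, so the scores are the attention scores times $e^{-\beta}/L$. Scale the hint by the same factor. The promise $Z\ge e^{-\beta-1}$ holds in cases 2 and 3, and the proof is unchanged. ∎

### A.3 Three Lemmas

**Lemma A.1.** *Fix $0<\theta\le1\le R$ and $0<\eta\le\theta^2/(8R)$. Let $r\le R$ be a positive multiple of $\eta$. Any $n$ points in the ball with center $c$ and radius $r$ can be split into $(2+\log n)^{O(1)}$ cells, in time $dn(2+\log n)^{O(1)}$. Each cell either has center $c$ and radius $r$, or has smaller radius. New centers lie in $(\eta/\sqrt d)\mathbb Z^d$.*

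*Proof.* We use induction on $r/\eta$. If $r=\eta$, the set is already a cell. Otherwise, remove the points within $r-\eta$ of $c$ and apply induction to them.

Let $\bar y$ be the mean of the remaining points. If $\|\bar y-c\|\le\theta$, they form a cell. If not, then $r>\theta$, and their mean squared distance to $\bar y$ is at most $r^2-\theta^2$. Since $(r-2\eta)^2\ge r^2-\theta^2/2$, Markov's inequality puts at least a $\theta^2/(2R^2)$ fraction of them within $r-2\eta$ of $\bar y$. These lie within $r-\eta$ of the grid point nearest to $\bar y$. Remove them, apply induction to them, and repeat.

There are $O(1+\log n)$ rounds, and the recursion has depth at most $R/\eta$. ∎

**Lemma A.2.** *Fix $\alpha\in[0,1)$, define $A,B$ by (4), and let $m\ge1$. Then $B^2=H(\alpha)$ and $A^2+q=B^2+u$. The features $f^{(1)}$ and $f^{(2)}$ equal 1 with probabilities at most $e^{-A^2m}$ and $e^{-B^2m}$. Let $p(\gamma)$ be the probability that both equal 1 when $\hat x^\top\hat y=\gamma$. Then $p$ is nondecreasing, $p(\alpha)\ge e^{-(A^2+q)m-O(\sqrt m)}$, and for $-1<\gamma\le\alpha$,*
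$$p(\gamma)\le\exp\Big(-mA^2-m\frac{(B-\gamma A)^2}{1-\gamma^2}\Big),\qquad \frac{(B-\gamma A)^2}{1-\gamma^2}=H\Big(\frac{\alpha-\gamma}{1-\alpha\gamma}\Big).\tag{9}$$

*Proof.* The first two identities follow from (4). The marginal bounds are Gaussian tail bounds, and monotonicity is Slepian's inequality. The identity in (9) follows from
$$\sqrt{1-\alpha^2}\,(B-\gamma A)=(1-\alpha\gamma)\sqrt q+(\alpha-\gamma)\sqrt u$$
and $(1-\alpha^2)(1-\gamma^2)=(1-\alpha\gamma)^2-(\alpha-\gamma)^2$.

Put $V=A^2+(B-\gamma A)^2/(1-\gamma^2)$. The coefficients $k_1=(A-\gamma B)/(1-\gamma^2)$ and $k_2=(B-\gamma A)/(1-\gamma^2)$ are nonnegative for $\gamma\le\alpha$. If both features equal 1, then $\omega^\top(k_1\hat x+k_2\hat y)\ge V\sqrt{2m}$. This Gaussian variable has variance $V$, so $p(\gamma)\le e^{-Vm}$.

For $\gamma=\alpha$ we have $V=A^2+q$. Integrating the joint density over the unit square with lower corner $\sqrt{2m}\,(A,B)$ gives the lower bound. ∎

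**Lemma A.3.** *Consider $n$ unit vectors, and let $\phi\in(0,1]$, $\xi>0$ and $t\ge0$. With probability at least $1-e^{-t^2/(2\xi^2)}$ over a standard Gaussian $\omega$, every subset of at least $\phi n$ vectors whose mean $\bar z$ has $\|\bar z\|\le\xi$ satisfies $\omega^\top\bar z<\sqrt{2\log(1/\phi)}+t$.*

*Proof.* Assume such subsets exist, and let $\Phi(\omega)$ be the maximum of $\omega^\top\bar z$ over them. This function is $\xi$-Lipschitz. By Jensen's inequality, $e^{a\Phi}\le(\phi n)^{-1}\sum_ze^{a\omega^\top z}$ for every $a>0$, where the sum is over all $n$ vectors. Hence $\mathbb E\Phi\le a^{-1}\log(1/\phi)+a/2$. Optimize $a$ and apply Gaussian concentration. ∎

### A.4 Proof of Theorem 4.1

It suffices to take $\delta\le1/2$ and prove the cost bounds with $O(\delta)$ in place of $\delta$. We may assume that $\beta$ exceeds any constant, since otherwise $n=O(1)$ and we scan all keys.

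**Constants.** Put $R=\lceil2e^3/\delta\rceil$. Always $\ell\le R+2$, so $\alpha\le\alpha_{\max}:=1-s/(10R^2)$. Put $C=H(\alpha_{\max})+u+2$. Choose $\theta$, then $\eta$, then $J$, so that
$$\theta\le\frac{\delta}{6R},\qquad \frac{\delta^4q}{324\,\theta^2}\ge C+1,\qquad \eta\le\frac{\theta^2}{8R},\quad \frac1\eta\in\mathbb N,\qquad J=\Big\lceil\frac{CR}{\eta\delta}\Big\rceil.$$
Then $M\le e^{Cm}\le e^{\delta\beta}$, and $\alpha$ takes finitely many values. Whenever features are drawn, $s+\delta<\Delta\le(\sqrt s+2r)^2+r^2$, which forces $r\ge\delta/9>\eta$.

Move $x$ and $y$ radially to distances $\ell$ and $r$ from $c$, and call their new squared distance $\widetilde D$. Each moves by at most $\eta$, and $\|x-y\|\le2R+1$. Therefore
$$\hat x^\top\hat y=1-\widetilde D/\Delta,\qquad |\widetilde D-D(x,y)|\le16R\eta<\delta.\tag{10}$$

**Reduction to bounded radius.** Following Datar et al. (2004), project onto a standard Gaussian vector and cut the line into randomly shifted intervals of length $2/\delta$. Points within distance 1 are separated with probability at most $\delta/2$. Points farther apart than $R$ collide with probability at most $e^{-3}$.

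Form buckets from $k=\lceil\beta\rceil$ independent hashes of this kind. In each bucket pick one key, and drop the keys farther than $R$ from it. Split the rest into root cells by Lemma A.1. A query visits all root cells of its own bucket.

A key within distance 1 of $x$ is kept in the bucket of $x$ with probability at least $e^{-\delta k}-ne^{-3k}\ge e^{-\delta k}/2$. With $\lceil4e^{\delta k}\rceil$ independent repetitions, this happens at least once with probability at least $1-e^{-2}$. It remains to analyze one repetition.

**Reporting.** Let $D(x,y)\le s-\delta$, and suppose $x$ visits a cell containing $y$. Then $x$ does not leave the cell. If it does not scan, (10) gives $\hat x^\top\hat y\ge\alpha$. By Lemma A.2, $Mp(\alpha)\to\infty$. So some feature is active for both $x$ and $y$ with probability $1-o(1)$.

A child of radius $r$ has center $c$, so the mean of its vectors $\hat y$ has norm at most $(\theta+\eta)/r\le\xi:=18\theta/\delta$. The inner product of this mean with $\omega$ is at least $B\sqrt{2m}$. Apply Lemma A.3 with $\phi=e^{-(1-\delta)^2B^2m}$ and $t=\delta B\sqrt{2m}$. Since $B^2\ge q$, the probability that any child for this $\ell$ is discarded is at most $Me^{-(C+1)m}\le e^{-m}$.

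There are at most $J$ steps, so $y$ is reported with probability $1-o(1)$.

**Construction.** By Lemma A.2, a key activates at most $2e^{(u+\delta)m}$ features in expectation, for each of the $O(1)$ values of $\ell$. It enters at most one child per feature. So it belongs to $O(e^{(u+\delta)\beta})$ cells in expectation. Processing a cell costs $dM\beta^{O(1)}$ per key, which gives the claimed bound.

**Query time.** The query activates at most $2e^{(q+\delta)m}$ features per cell in expectation, and each has $\beta^{O(1)}$ children. So it visits $\beta^{O(1)}e^{(q+\delta)\beta}$ cells in expectation, and spends $O(dM)$ time at each apart from scans. Scans are of three kinds.

*(i) Cells with $\Delta\le s+\delta$.* The average of $D(x,y)$ over the cell is at most $\Delta+2\ell\theta\le s+2\delta$. So at least a $\delta/4$ fraction of its keys have $D\le s+3\delta$. The cell therefore has at most $(4/\delta)e^{3\delta\beta}W$ keys.

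The remaining scans occur at depth $J$. Let $\alpha_1,\dots,\alpha_J$ be the parameters along the path, and let $\bar\alpha$ be their average.

*(ii) Paths with $\bar\alpha\ge\alpha_0$.* The radius decreases at most $R/\eta$ times. At every other step $j$, the discarding rule multiplies the number of keys by at most $e^{-(1-\delta)^2H(\alpha_j)m}$. By convexity and (5), $\sum_jH(\alpha_j)\ge J(1-s)$. So the logarithm of the final number of keys is at most
$$(1-s)\beta-(1-\delta)^2(1-s)\beta+CmR/\eta\le3\delta\beta.$$

*(iii) Paths with $\bar\alpha<\alpha_0$.* We count how often a fixed key $y$ is scanned. First suppose $D(x,y)\ge s+\delta$. Put $t=\min\{D(x,y)-\delta,1\}$ and
$$\psi(\alpha)=H\Big(\frac{t-s}{s+\alpha t}\Big).$$
On the interval where it is finite, $\psi$ is convex and nonincreasing, because its inner function is.

Consider a cell containing $y$ in which $x$ evaluates features. By (10), $\hat x^\top\hat y<\gamma:=1-t/\Delta\le\alpha$, and in particular $\gamma>-1$. Direct substitution gives
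$$\frac{\alpha-\gamma}{1-\alpha\gamma}=\frac{t-s}{s+\alpha t}.\tag{11}$$
So $\psi(\alpha)$ is finite. By (9), the expected number of features active for both $x$ and $y$ is at most $2e^{(q+\delta-\psi(\alpha))m}$.

Give a visited cell at depth $j$ the weight $\exp(m\sum_{i\le j}\psi(\alpha_i))$. Let $X_j$ be the total weight of such cells containing $y$. Then $X_0\le1$ and $\mathbb EX_{j+1}\le2e^{(q+\delta)m}\,\mathbb EX_j$. On a path with $\bar\alpha<\alpha_0$, convexity and (5) give
$$\sum_j\psi(\alpha_j)\ge J\psi(\bar\alpha)\ge J\psi(\alpha_0)\ge J(t-s).$$
The expected number of scans of $y$ on such paths is thus at most
$$2^Je^{(q+\delta)\beta}e^{-(t-s)\beta}\le2^Je^{(q+\delta)\beta}\Big(e^{-(1-s)\beta}+e^{\delta\beta}e^{-\beta(D(x,y)-s)}\Big).$$
If $D(x,y)<s+\delta$, the right side is still a valid bound. In that case the bracket is at least 1, and we simply count the features active for $x$. Summing over the $n\le e^{(1-s)\beta}$ keys gives $O(e^{(q+2\delta)\beta}(1+W))$.

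All three kinds of scans cost $O(de^{(q+O(\delta))\beta}(1+W))$ in expectation. ∎

### A.5 Proof of Theorem 4.2

Again we allow $O(\delta)$ in the exponents, and we take $1/\delta\ge2$ to be an integer. We use Theorem 4.1 at finitely many scales, so all constants are uniform.

**Sampling for Gaussian sums.** This step follows Charikar et al. (2020). Put $\Gamma=C_0/\varepsilon^2$ for a large constant $C_0$. A *level* is a power of two $\zeta\in[e^{-\beta},1]$. For each level and each $s\in\{2\delta,3\delta,\dots,1+\delta\}$, sample the keys independently with probabilities
$$\pi_{i,s}=\min\{1,\ \Gamma w_ie^{-(s-2\delta)\beta}/\zeta\}.$$
The sample has at most $L$ keys, and at most $\Gamma e^{(1-s+2\delta)\beta}$ in expectation.

Store the sample for $s=1+\delta$ as a list. For $s\le1$, split the sample into groups of $\lfloor e^{(1-s)\beta}\rfloor$ keys, the last possibly smaller. Build $O(\log(2L\beta))$ independent copies of the structure of Theorem 4.1 on each group. This gives the construction bound.

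Given $x$, assign key $i$ to the scale $s\le1$ with $s-2\delta\le D(x,y_i)<s-\delta$. If there is none, assign it to $1+\delta$. Let $\pi_i$ be its sampling probability at its assigned scale, so that $\pi_i\ge\min\{1,\Gamma\kappa_i/\zeta\}$. Summing over the keys sampled at their assigned scales, put
$$\widehat Z_\zeta=\sum\kappa_i/\pi_i,\qquad \widehat N_\zeta=\sum\kappa_iv_i/\pi_i.$$
By a union bound, the trees and lists would report all these keys, at all levels, with probability $0.99$. The two sums are unbiased for $Z$ and $N:=ZF$, and
$$\mathbb E(\widehat Z_\zeta-Z)^2\le\zeta Z/\Gamma,\qquad \mathbb E\|\widehat N_\zeta-N\|^2\le\zeta Z/\Gamma.\tag{12}$$
If both errors are at most $\varepsilon Z/2$, then $\widehat F=\widehat N_\zeta/\widehat Z_\zeta$ is within $\varepsilon$ of $F$, because $\|\widehat F\|\le1$.

Suppose $\zeta\ge Z$. At each scale, the expected number of groups is at most $1+2\Gamma e^{2\delta\beta}$. The expected sum of their quantities $W$ is at most $\Gamma e^{2\delta\beta}Z/\zeta\le\Gamma e^{2\delta\beta}$. So querying this level takes expected time $\widetilde O(d\varepsilon^{-2}e^{(q+3\delta)\beta})$.

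**Finding the level.** Try $\zeta=1,1/2,\dots$, and stop as soon as $\widehat Z_\zeta\ge3\zeta/8$. By (12), the probability that $|\widehat Z_\zeta-Z|\ge\zeta/8$ at some level $\zeta\ge Z$ is at most $\sum_{\zeta\ge Z}64Z/(\Gamma\zeta)\le128/\Gamma$. Outside this event, we stop at a level in $[Z,4Z]$. There are at most three such levels, and Chebyshev's inequality makes all of them accurate with probability $1-O(1/C_0)$.

Abort if the time exceeds 100 times our bound on the total expected cost of the levels $\zeta\ge Z$. For large $C_0$, the overall failure probability is below $0.1$.

**Attention.** Apply Lemma A.1 to the points $y_i/\sqrt\beta$, with $R=r=1$ and $\theta=\delta$. This gives $\widetilde O(1)$ sets $Y_j$ and centers $c_j$. In the original units, $\|y-c_j\|\le\sqrt\beta$ on $Y_j$, and $\|\operatorname{mean}(Y_j)-c_j\|\le\delta\sqrt\beta$.

Let $Z_j$ be the Gaussian sum for the keys $y-c_j$, $y\in Y_j$, with weights proportional to $e^{\|y-c_j\|^2/2}$. The attention scores on $Y_j$ are these Gaussian scores multiplied by
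$$G_j=e^{x^\top c_j+\|x\|^2/2}\sum_{y\in Y_j}e^{\|y-c_j\|^2/2}.$$
By Jensen's inequality,
$$Z_j=e^{-\|x\|^2/2}\,\frac{\sum_{y\in Y_j}e^{x^\top(y-c_j)}}{\sum_{y\in Y_j}e^{\|y-c_j\|^2/2}}\ge e^{-(1+\delta)\beta}.$$
So each set is a Gaussian instance with parameter $(1+\delta)\beta$.

Amplify each instance by logarithmically many repetitions. Keep the estimate $(\widehat Z_j,\widehat N_j)$ around which the smallest ball contains a majority of the estimates. This loses only a constant factor in $\varepsilon$. Add the results with weights $G_j$. The errors add up to $O(\varepsilon)\sum_jG_jZ_j=O(\varepsilon Z)$, and we rescale $\varepsilon$.

**Causal attention.** As in Bentley & Saxe (1980), build a structure for each dyadic block of positions when its last key arrives. Each key lies in $O(\log 2L)$ blocks, and each prefix is a disjoint union of $O(\log 2L)$ blocks. Add their estimates as above.

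**The structure is an RM.** The root label stores each $c_j$, and the sum in $G_j$ up to a factor 2. From the hint, the query picks a level with $\min\{1,\overline Z/G_j\}\le\zeta_j\le4\overline Z/G_j$. Then $\zeta_j\ge Z_j$, so the expected cost bound applies without any search or abort. The samples are independent, so by (12) each combined estimate has mean squared error at most
$$\sum_jG_j^2\zeta_jZ_j/\Gamma\le64Z^2/\Gamma.$$
No amplification is needed. The rescaled keys $y-c_j$ lie in the unit ball, so we also omit the initial hashing.

The seed supplies a Gaussian vector for every possible feature address. A cell is labeled by its radius and its center, which takes $O(d\log2d)$ bits. Intermediate nodes store the numbers of groups, child cells or keys below them, and each scanned key is a leaf holding $v_i$. All other nodes hold the zero vector. Routing uses only the labels on the current path. The output is a convex combination of the values found, or zero if there are none. The depth is $O(J)$, and addresses have $\widetilde O(1)$ bits. ∎

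### A.6 Proof of Theorem 4.4

Use the construction of Appendix A.5 with $q=1/13$, and with $u=s$ at scale $s$. That scale has at most $\Gamma e^{(1-s+2\delta)\beta}$ keys in expectation, and each costs $\widetilde O(de^{(s+\delta)\beta})$. This gives the claimed space and construction time. It remains to verify (5).

If $s\ge1-q$, take $\alpha_0=0$. Then $H\ge q\ge1-s$ everywhere, and (5) holds.

Otherwise write $\sqrt q=\sin\varphi$ and $\sqrt s=\cos(\chi+\varphi)$, where $0<\chi<\pi/2-\varphi$. Take $\alpha_0=\sin\chi$. Then (4) gives $A=\cos\varphi$ and $B=\sin(\chi+\varphi)$, so $H(\alpha_0)=1-s$.

For the second condition, put $\Delta=s/(1-\alpha_0)$ and $\gamma=1-t/\Delta$. If $\gamma\le-1$, the argument of $H$ is at least 1 and there is nothing to prove. Otherwise, by (9) and (11), we need
$$(B-\gamma A)^2\ge\Delta(\alpha_0-\gamma)(1-\gamma^2).$$
Put $\tau=\tan\varphi=1/\sqrt{12}$, $k=\tan\chi\in(0,1/\tau)$ and $z=(\alpha_0-\gamma)/\cos\chi\ge0$. The inequality becomes
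$$(z+\tau)^2\ge Q\,z(1+2kz-z^2),\qquad Q=\frac{\sqrt{1+k^2}+k}{1+k^2}\,(1-\tau k)^2.\tag{13}$$

**Case $k\ge\sqrt3$.** Here $z(1+2kz)\le2k(z+\tau)^2$, because $4k\tau\ge1$. Also $2kQ=2\alpha_0(1+\alpha_0)(1-\tau k)^2\le1$, because $1/2\le\tau k<1$. This proves (13).

**Case $k\le\sqrt3$.** Put $a_1=10/9$ and $a_2=2k-2/3$. Then $1+2kz-z^2\le a_1+a_2z$, since the difference is $(z-1/3)^2$. Moreover $a_1-a_2\tau>0$, and
$$a_1^2(z+\tau)^2-4\tau(a_1-a_2\tau)\,z(a_1+a_2z)=\big(a_1\tau-(a_1-2a_2\tau)z\big)^2\ge0.$$
So it suffices to show
$$Q\le4\tau(a_1-a_2\tau)/a_1^2=3.6\tau+0.18-0.54k.$$
The AM–GM inequality gives $\sqrt{1+k^2}\le\frac9{20}(1+k^2)+\frac59$. It therefore suffices that the quartic
$$(1+k^2)(3.6\tau+0.18-0.54k)-\Big(\frac{181}{180}+k+\frac9{20}k^2\Big)(1-\tau k)^2$$
is positive. With $j=k-1/2$, and each coefficient rounded to five decimal places, it equals
$$0.00187+0.01195\,j+j^2\,(0.66125-0.43853\,j-0.0375\,j^2).$$
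For $0\le j\le\sqrt3-1/2$, the bracket exceeds $0.06$, so the quartic is positive. For $-1/2\le j\le0$, the quartic is at least $0.0018+0.012j+0.66j^2$, which has negative discriminant. This proves (13), and hence (5). ∎
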